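\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage{natbib}

\def \bbeta {\boldsymbol{\beta}}
\def \betaa {\boldsymbol{\eta}}
\def \bgamma {\boldsymbol{\gamma}}
\def \btheta {\boldsymbol{\theta}}
\def \bX {\boldsymbol{X}}
\def \bx {\boldsymbol{x}}
\def \bh {\boldsymbol{h}}
\def \eps {\varepsilon}
\DeclareMathOperator{\expit}{expit}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\title{Minimax rates for the competing risks Cox model under parametric models for a not missing-at-random cause of failure}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\vspace{-1.5cm}

\begin{abstract}
When disease subtypes are not missing at random, a competing risks Cox model can be fitted jointly with a binary regression of missingness on subtype and covariates, using a partial likelihood proposed by Nevo, Nishihara, Ogino and Wang. We determine how accurately the log hazard ratios can be estimated when both models are correct. We assume bounded parameters, bounded continuous time-fixed covariates, and a missingness model with a known analytic link, subtype-specific intercepts and a common covariate slope. With $K\ge2$ subtypes, no such link allows a worst-case rate faster than $n^{-(2K-1)/(12K-10)}$, which is $n^{-3/14}$ for two subtypes. This is the exact minimax rate for the probit link. The logistic link is strictly worse. Its minimax rate is $n^{-1/6}$, $n^{-K/(10K-8)}$ or $n^{-1/(4K-2)}$, according to whether the largest permitted fraction of missing subtypes is below, equal to or above one half. For differences between subtypes, the logistic rate is $n^{-1/6}$ in all three cases. The maximum partial likelihood estimator attains the probit and logistic rates, so for these links its worst-case risk can be improved by at most a constant factor.
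\end{abstract}

\section{Introduction}
\label{Sec:intro}
Many cohort studies ask whether a risk factor acts differently on different molecular subtypes of a disease. The usual analysis treats the subtypes as competing causes of failure and gives each its own Cox regression \citep{wang2016}. Subtyping requires tissue, and so it is frequently incomplete. In the colorectal cancer data analyzed by \cite{nevo2016}, about two thirds of the 1,844 cases had no recorded subtype.

Partial likelihood methods for causes that are missing at random (MAR) go back to \cite{dewanji1992} and \cite{goetghebeur1995}; see also \cite{lu2005}. When causes are not missing at random (NMAR), one option is a sensitivity analysis \citep{moreno2015,bakoyannis2025}. Another is to estimate the missingness mechanism. Section 4 of \cite{nevo2016} takes this route. It lets the probability of observing the subtype depend parametrically on time, covariates and the subtype itself, and maximizes a partial likelihood, $L^\star_Y$, over all parameters. The estimator is stated there to be consistent and asymptotically normal. It needs neither a sensitivity parameter nor the auxiliary case covariates on which the same authors' other method relies \citep{nevo2016,nevo2018}.

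We ask how far this method can be improved. We show that, even when the missingness model is correct, no estimator comes close to the rate $n^{-1/2}$ uniformly over the parameters. For bounded parameters and bounded continuous covariates, we then find the exact minimax rates under the probit and logistic links, and prove that the $L^\star_Y$ estimator attains them. The two links, which are often treated as interchangeable, give different rates. Under the logistic link with three or more subtypes, the rate also changes when half of the subtypes may be missing.

Slow convergence in parametric NMAR models is a known phenomenon. \cite{rotnitzky2000} derived the rate of maximum likelihood at a point where the information matrix has rank one less than full. Recently, \cite{song2026} showed that the minimax squared error of the slope in a Gaussian regression with probit selection is of order $n^{-2/3}$. For normal outcomes, \cite{miao2016} showed that the probit and logistic links differ with respect to identifiability. These results do not give uniform rates for our problem, where up to $K$ regression coefficients can coalesce, and to our knowledge such rates have not been published.

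We borrow two ideas. The first is a reflection symmetry of the Poisson-logit model for under-reported counts, pointed out by \cite{papadopoulos2012}. In our setting the unclassified cases are counted, which breaks the symmetry, and the question is by how much. The second is the use of moment matching and polynomial interpolation for finite mixtures, where the rate $n^{-1/(4K-2)}$ is known for $K$ components and no labels \citep{heinrich2018,wu2020}. Here that rate persists although nearly half of the cases carry a label and the labelling mechanism follows a correct parametric model. The exponents $(2K-1)/(12K-10)$ and $K/(10K-8)$ arise from a balance between the information in the classified cases and the information in the all-cause hazard.

Section \ref{Sec:model} sets out the model and Section \ref{Sec:rates} states the rates. Section \ref{Sec:Estim} analyzes the $L^\star_Y$ estimator, Section \ref{Sec:Example} gives a numerical example, and Section \ref{Sec:Discuss} discusses the scope of the results. The proofs are in Appendices A--C.

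\section{Models and notations}
\label{Sec:model}
We follow the notation of \cite{nevo2016}. A subject has disease time $\tilde T$, subtype $Y\in\{1,\dots,K\}$ with $K\ge2$, censoring time $C$, and time-fixed covariates $\bX\in\mathcal X=[-1,1]^p$. Put $T=\min(\tilde T,C)$, $\delta=I\{\tilde T\le C\}$ and $\xi(t)=I\{T\ge t\}$. Let $O$ indicate that the subtype of a case is recorded. The mark of a case is $M=OY\in\{0,\dots,K\}$. We observe $n$ independent copies of $(T,\delta,\delta M,\bX)$. On the follow-up period $[0,\tau]$, the subtype-specific hazards are
\begin{equation}
\label{Eq:Cox}
\lambda_k(t|\bx)=\lambda_{01}(t)\alpha_k(t;\betaa)\exp(\bbeta_k^T\bx),\qquad \alpha_k(t;\betaa)=\exp\{\betaa_k^T\bh(t)\},
\end{equation}
where $\betaa_1=0$ and $\lambda_{01}$ is an unknown function. The missingness model is
\begin{equation}
\label{Eq:pi}
\pi(t,\bx,k)=P(O=1|\delta=1,T=t,\bX=\bx,Y=k)=G\{\bgamma_k^T\bh(t)+\bgamma_x^T\bx\}.
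\end{equation}
MAR is the special case $\bgamma_1=\dots=\bgamma_K$.

The vector $\bh(t)$ is known and its first entry is one. We assume that $[0,\tau]$ splits into finitely many intervals of positive length, on each of which $\bh$ agrees with a function that is real analytic near the closed interval. This covers constants, step functions and splines. By a \emph{link} we mean a known real analytic map $G$ of $\mathbb R$ onto $(0,1)$ with $G'>0$. We write $g=\log G$.

Let $\btheta=(\bbeta,\betaa,\bgamma)$, and let $\Theta$ be the set on which every free coordinate of $\btheta$ lies in $[-B,B]$. For $\mu\in(0,1]$, let $\mathcal P_\mu$ be the class of models \eqref{Eq:Cox}--\eqref{Eq:pi} that satisfy the following conditions.
\begin{itemize}
\item[(C1)] $\btheta\in\Theta$ and $B^{-1}\le\lambda_{01}(t)\le B$ on $[0,\tau]$.
\item[(C2)] $\bX$ has a density that is at least $B^{-1}$ on $\mathcal X$.
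\item[(C3)] $C\le\tau$ and $P(C=\tau|\bX)\ge B^{-1}$. Given $\bX$, $C$ is independent of $(\tilde T,Y)$.
\item[(C4)] The missing fraction $P(O=0|\delta=1)$ is at most $\mu$.
\end{itemize}

Events with mark $m$ have hazard $\lambda_{01}(t)r_m(t,\bx;\btheta)$, where
\[
r_k=\pi(t,\bx,k)\alpha_k(t;\betaa)e^{\bbeta_k^T\bx}\quad(k\ge1),\qquad
r_+=\sum_{k=1}^K\alpha_k(t;\betaa)e^{\bbeta_k^T\bx},\qquad r_0=r_+-\sum_{k=1}^Kr_k .
\]
In this notation, the NMAR partial likelihood of \cite{nevo2016} is
\begin{equation}
\label{Eq:LY}
L^\star_Y(\btheta)=\prod_{i:\,\delta_i=1}\frac{r_{M_i}(T_i,\bX_i;\btheta)}{\sum_{j=1}^n\xi_j(T_i)\,r_+(T_i,\bX_j;\btheta)} .
\end{equation}
Let $\hat\btheta=(\hat\bbeta,\hat\betaa,\hat\bgamma)$ be any measurable global maximizer of $L^\star_Y$ over $\Theta$. It does not depend on $\mu$.

We consider the minimax risks for the log hazard ratios and for their differences, which measure etiologic heterogeneity:
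\begin{align*}
R_n(\mu)&=\inf_{\tilde\bbeta}\sup_{\mathcal P_\mu}E\max_k\|\tilde\bbeta_k-\bbeta_k\|,\\
R^\Delta_n(\mu)&=\inf_{\tilde\bbeta}\sup_{\mathcal P_\mu}E\max_{k,l}\|(\tilde\bbeta_k-\tilde\bbeta_l)-(\bbeta_k-\bbeta_l)\|.
\end{align*}
The infima are over all estimators, and $R_n^\Delta\le2R_n$. The constants implied by $\lesssim$, $\asymp$ and $O(\cdot)$ may depend on $K,p,\tau,\bh,G,\mu$ and $B$. A prime on $G$ or $g$ denotes a derivative. On any other symbol it refers to a second model.

\section{Attainable rates under NMAR}
\label{Sec:rates}
In both theorems $B$ is any fixed number above a threshold that depends on $K,p,G$ and $\mu$. The threshold is needed only for the lower bounds. We say that $\hat\bbeta$ \emph{attains} a rate if its maximal risk over $\mathcal P_\mu$ is of that order.

\begin{theorem}
\label{Thm:any}
Let $K\ge2$ and $\mu\in(0,1]$.
\begin{itemize}
\item[(a)] For every link, $R_n(\mu)\gtrsim R_n^\Delta(\mu)\gtrsim n^{-(2K-1)/(12K-10)}$.
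\item[(b)] If $g''$ and $g'''$ have no zeros, then $R_n(\mu)\asymp R_n^\Delta(\mu)\asymp n^{-(2K-1)/(12K-10)}$, and $\hat\bbeta$ attains both rates.
\end{itemize}
\end{theorem}

Part (b) covers the probit link. There $g'(c)$ is the standard normal hazard function evaluated at $-c$, and the first two derivatives of that hazard function are strictly positive everywhere \citep{sampford1953}. It also covers the log-log link, for which $g(c)=-e^{-c}$. It does not cover the logistic link, for which $g'''(0)=0$.

\begin{theorem}
\label{Thm:logit}
Let $G=\expit$, $K\ge2$ and $\mu\in(0,1]$. Then $R^\Delta_n(\mu)\asymp n^{-1/6}$ and
\[
R_n(\mu)\asymp
\begin{cases}
n^{-1/6}&\text{if }\mu<1/2,\\
n^{-K/(10K-8)}&\text{if }\mu=1/2,\\
n^{-1/(4K-2)}&\text{if }\mu>1/2.
\end{cases}
\]
The estimator $\hat\bbeta$ attains all of these rates.
\end{theorem}

Table \ref{Tab:rates} lists the exponents for small $K$. For every $K$ and $\mu$, the probit rate is strictly faster than the logistic rate.

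\begin{table}[t]
\centering
\caption{The exponent $a$ in the minimax rate $R_n(\mu)\asymp n^{-a}$.}
\label{Tab:rates}
\begin{tabular}{ccccc}
\hline
&Probit&\multicolumn{3}{c}{Logistic}\\
$K$&any $\mu$&$\mu<1/2$&$\mu=1/2$&$\mu>1/2$\\ \hline
2&3/14&1/6&1/6&1/6\\
3&5/26&1/6&3/22&1/10\\
4&7/38&1/6&1/8&1/14\\ \hline
\end{tabular}
\end{table}

We explain informally where the exponents come from. Let a scalar covariate have a small slope $D$ in the missingness model, and let the log hazard ratios be spaced about $S$ apart, where $D\ll S\ll1$. Reverse the sign of the slope, and raise each log hazard ratio by order $D$ so that the trends among the classified cases stay the same. If the subtype proportions are also changed by order $D/S$, the all-cause hazard can be made to move by only $DS^{2K-2}$. The new proportions require new intercepts in \eqref{Eq:pi}, and these change the curvature of $\log r_k$ by order $D^3/S$. The two discrepancies balance at $S=D^{2/(2K-1)}$. Setting them equal to $n^{-1/2}$ gives the rate in Theorem \ref{Thm:any}.

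For the logistic link, the second discrepancy can be removed by the reflection
\begin{equation}
\label{Eq:reflect}
\expit(c)=e^{c}\expit(-c).
\end{equation}
The reflection replaces each $\pi$ by $1-\pi$. This can be reconciled with the number of unclassified cases only if at least half of the subtypes are missing, which explains the threshold in Theorem \ref{Thm:logit}. The lower bounds are proved in Appendix A.

\section{Estimation by the partial likelihood}
\label{Sec:Estim}
The upper bounds are proved in two steps. We first show that $L^\star_Y$ estimates the observable hazards and their derivatives at the parametric rate, without any condition on the information matrix. We then bound the error in $\bbeta$ by a power of the error in these hazards.

Multiplying all the $r_m$ by the same function of time leaves \eqref{Eq:LY} unchanged. We therefore put $\tilde r_m(t,\bx;\btheta)=r_m(t,\bx;\btheta)/r_1(t,0;\btheta)$. For $\btheta,\btheta'\in\Theta$, define
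\begin{equation}
\label{Eq:f}
f_m(t,\bx)=\log\frac{\tilde r_m(t,\bx;\btheta')}{\tilde r_m(t,\bx;\btheta)},\qquad
\eps(\btheta,\btheta')=\max_{0\le m\le K}\ \max_{|j|\le2K-1}\ \sup_{t,\bx}|\partial^j_{\bx}f_m(t,\bx)|,
\end{equation}
where $j$ runs over multi-indices.

\begin{proposition}
\label{Prop:fit}
For every link, $E\,\eps(\btheta,\hat\btheta)^2\lesssim n^{-1}$, uniformly over models satisfying (C1)--(C3). The same holds if $L^\star_Y$ is maximized over a closed subset of $\Theta$ that contains $\btheta$.
\end{proposition}

\begin{proposition}
\label{Prop:stab}
Let $\btheta,\btheta'\in\Theta$ and $\eps=\eps(\btheta,\btheta')$. Suppose that $r_0/r_+\le\mu$ under $\btheta$ at some point $(t,\bx)$. Then $\max_k\|\bbeta_k-\bbeta'_k\|\lesssim\eps^{1/q}$, with $q$ as follows.
\begin{itemize}
\item[(a)] If $g''$ and $g'''$ have no zeros, $q=(6K-5)/(2K-1)$.
\item[(b)] If $G=\expit$, then $q=3$ for $\mu<1/2$, $q=5-4/K$ for $\mu=1/2$, and $q=2K-1$ for $\mu>1/2$. Moreover, $\|(\bbeta_k-\bbeta_l)-(\bbeta_k'-\bbeta_l')\|\lesssim\eps^{1/3}$ for all $k,l$ and $\mu$.
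\item[(c)] For any link, $q=1$ if $\bgamma_x=\bgamma_x'=0$, or if both models are MAR.
\end{itemize}
\end{proposition}

The proofs are in Appendices B and C. The missing fraction is the average of $r_0/r_+$ over the distribution of $(T,\bX)$ among cases, so (C4) provides the point that Proposition \ref{Prop:stab} requires. By Jensen's inequality and Proposition \ref{Prop:fit},
\[
E\,\eps(\btheta,\hat\btheta)^{1/q}\lesssim n^{-1/(2q)}.
\]
Parts (a) and (b) of Proposition \ref{Prop:stab} now give all the upper bounds in Theorems \ref{Thm:any} and \ref{Thm:logit}.

Part (c) identifies the cause of the slow rates. If either the subtype or the covariates are known to be absent from \eqref{Eq:pi}, maximizing $L^\star_Y$ under that restriction gives the uniform rate $n^{-1/2}$. With two subtypes and $\bh\equiv1$, adding the single parameter $\gamma_2-\gamma_1$ to a logistic MAR model thus changes the rate from $n^{-1/2}$ to $n^{-1/6}$.

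\section{An example with three subtypes}
\label{Sec:Example}
The difficulty is present at realistic effect sizes. Let $X$ have any distribution on $[-1,1]$. Consider hazards $\lambda_k=w_k\exp(b_kx)$ and observation probabilities $\expit(c_k+dx)$, with the two sets of values in Table \ref{Tab:example} and the same independent censoring. Every hazard ratio in Model II is 1.5 times its value in Model I. In particular, the second subtype is unrelated to the risk factor in Model I and has hazard ratio 1.5 in Model II. At $x=0$, both models leave $7/12$ of the cases unclassified.

\begin{table}[t]
\centering
\caption{Two logistic NMAR models that are almost indistinguishable.}
\label{Tab:example}
\begin{tabular}{ccccc}
\hline
&$16\,w_k$&Hazard ratios $e^{b_k}$&$e^{c_k}$&$e^d$\\ \hline
Model I&$(1,10,5)$&$(4/9,\ 1,\ 9/4)$&$(5,\ 1,\ 1/5)$&$3/2$\\
Model II&$(5,10,1)$&$(2/3,\ 3/2,\ 27/8)$&$(1/5,\ 1,\ 5)$&$2/3$\\ \hline
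\end{tabular}
\end{table}

Absorb the constant baseline into $r_m$, and let primes refer to Model II. The hazards of the classified cases are identical in the two models:
\[
r_k=r_k'=\frac{\lambda_k\lambda_k'}{\lambda_k+\lambda_k'}\le\frac{\lambda_k+\lambda_k'}{4}.
\]
By the binomial theorem,
\[
\varrho:=\frac{r_+-r_+'}{r_++r_+'}=\left(\frac{1-1.5^x}{1+1.5^x}\right)^5,\qquad|\varrho|\le5^{-5}.
\]
It follows that $r_0'\ge(r_++r_+')(1-2\varrho)/4$ and
\[
\frac{(r_0-r_0')^2}{r_0'\,r_+}\le\frac{8\varrho^2}{(1-2\varrho)(1+\varrho)}<8.2\times10^{-7}.
\]
By \eqref{Eq:KL} below, the Kullback--Leibler divergence for the whole cohort is at most $8.2\times10^{-7}N$, where $N$ is the expected number of cases under Model I. By Pinsker's inequality, the two error probabilities of any test between the models sum to at least $0.97$ when $N=1{,}844$, and to at least $0.79$ when $N=100{,}000$.

\section{Discussion}
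\label{Sec:Discuss}
Under (C1)--(C4), with a probit or logistic link, the $L^\star_Y$ estimator is uniformly consistent and has the best possible worst-case rate. That rate is slow, however small the permitted missing fraction is, so a better guarantee requires further data or further assumptions.

Our results concern uniform performance. They are compatible with asymptotic normality at any fixed parameter value where the information is nonsingular. The difficult values, however, lie near those at which the subtypes share one hazard ratio and the covariate does not affect missingness. These are of direct interest in a study of heterogeneity. The faster probit rate is also no reason to choose that link, since it relies on the assumed shape of $g''$ being exactly right.

The lower bounds use only parameters that are constant in time, and they hold for any known covariate distribution on $\mathcal X$. They do require free subtype-specific intercepts and a free covariate slope in \eqref{Eq:pi}. The two missingness models fitted in the simulations of \cite{nevo2016} omit the covariate and the intercept, respectively, so our bounds do not conflict with those simulations. The upper bounds require continuous covariates and a global maximizer. We have not determined the exact rates for discrete covariates, or for links outside Theorem \ref{Thm:any}(b) and Theorem \ref{Thm:logit}.

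\appendix
\section{Proofs of the lower bounds}

\subsection{Preliminaries}
Write $u=x_1\in[-1,1]$. A \emph{time-constant model} $(w,b,c,d)$ has
\[
\lambda_k=w_ke^{b_ku},\qquad\pi(t,\bx,k)=G(c_k+du),
\]
where $w$ is a positive probability vector. It is a special case of \eqref{Eq:Cox}--\eqref{Eq:pi}, with $\lambda_{01}=w_1$. In this appendix we absorb $\lambda_{01}$ into $r_m$, so that
\[
r_k(u)=w_ke^{b_ku}G(c_k+du),\qquad r_+(u)=\sum_kw_ke^{b_ku}.
\]
We take $\bX$ uniform and $C=\tau$.

\begin{lemma}
\label{Lem:two}
Suppose that for every small $D>0$ there are two time-constant models with missing fractions at most $\mu$, with uniformly bounded parameters and weights bounded away from zero, such that
\[
\sup_u|r_m(u)-r_m'(u)|=O(D^q)\qquad\text{for }m\in\{1,\dots,K,+\}.
\]
Let $B$ be large enough. If $|b_1-b_1'|\gtrsim D$, then $R_n(\mu)\gtrsim n^{-1/(2q)}$. If $|(b_1-b_2)-(b_1'-b_2')|\gtrsim D$, then $R^\Delta_n(\mu)\gtrsim n^{-1/(2q)}$.
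\end{lemma}

\begin{proof}
Both models lie in $\mathcal P_\mu$ for large $B$. The assumed bound extends to $m=0$ by subtraction, and all the hazards are bounded away from zero. By the likelihood formula for counting processes and $\log y\le y-1$, the Kullback--Leibler divergence for one subject is
\begin{equation}
\label{Eq:KL}
\mathrm{KL}=E\int_0^\tau\xi(t)\sum_{m=0}^K\Big(r_m\log\frac{r_m}{r_m'}-r_m+r_m'\Big)dt
\le E\int_0^\tau\xi(t)\sum_{m=0}^K\frac{(r_m-r_m')^2}{r_m'}\,dt .
\end{equation}
This is $O(D^{2q})$. Every test between the two models has a larger error probability of at least $\exp(-n\,\mathrm{KL})/4$ \citep[Theorem 2.2]{tsybakov2009}. So if a scalar parameter differs by $\Delta$ between the models, every estimator of it has expected absolute error at least $\Delta\exp(-n\,\mathrm{KL})/8$ under one of them. Take $D=n^{-1/(2q)}$.
\end{proof}

The next lemma shifts all $K$ log hazard ratios while hardly changing the all-cause hazard.

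\begin{lemma}
\label{Lem:inter}
Let $(z,e)$ range over a compact subset of $\{z_1<\dots<z_K\}\times(0,\infty)^K$. There are positive probability vectors $w$ and $w'$, smooth in $(z,e,\rho)$ for $\rho$ near zero and equal at $\rho=0$, with the following properties. Uniformly for small $\rho>0$,
\begin{equation}
\label{Eq:ratio}
\log\frac{w_k'}{w_k}=-2\rho e_k\sum_{j\ne k}\frac1{z_k-z_j}+O(\rho^2).
\end{equation}
Moreover, for $0<S\le1$, $D=\rho S$, $b_k=Sz_k$ and $b_k'=b_k+De_k$,
\begin{equation}
\label{Eq:total}
\sup_u\Big|\sum_kw_ke^{b_ku}-\sum_kw_k'e^{b_k'u}\Big|\lesssim DS^{2K-2}.
\end{equation}
\end{lemma}

\begin{proof}
Put $z_k'=z_k+\rho e_k$ and
\[
v_k=\Big\{e_k\prod_{j\ne k}(z_k-z_j)(z_k-z_j')\Big\}^{-1},\qquad
v_k'=\Big\{e_k\prod_{j\ne k}(z'_k-z_j)(z'_k-z_j')\Big\}^{-1}.
\]
These are smooth and positive near $\rho=0$, and equal at $\rho=0$. For small $\rho>0$, the divided difference of a smooth function $F$ at the $2K$ points $z_k,z_k'$ is
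\[
\frac1\rho\sum_k\{v_k'F(z_k')-v_kF(z_k)\}=\frac{F^{(2K-1)}(z^*)}{(2K-1)!}
\]
for some $z^*\in[z_1,z_K']$. Taking $F=1$ shows that $\sum_kv_k=\sum_kv_k'$. Normalize $v$ and $v'$ to obtain $w$ and $w'$. Then $w_k'/w_k=v_k'/v_k$, and expanding its logarithm gives \eqref{Eq:ratio}. Taking $F(z)=e^{Szu}$ gives \eqref{Eq:total}.
\end{proof}

We also need an identity. For positive probability vectors $w,w'$ and any numbers $\pi_k,\pi_k'$,
\begin{equation}
\label{Eq:half}
\begin{split}
\sum_kw_k\pi_k={}&\frac12-\frac14\sum_k\frac{(w_k-w_k')^2}{w_k+w_k'}+\sum_k\frac{w_kw_k'}{w_k+w_k'}(\pi_k+\pi_k'-1)\\
&+\sum_k\frac{w_k}{w_k+w_k'}(w_k\pi_k-w_k'\pi_k').
\end{split}
\end{equation}
To verify it, note that the first two terms on the right add up to $\sum_kw_kw_k'/(w_k+w_k')$.

\subsection{Proof of Theorem \ref{Thm:any}(a)}
On a right half-line $g'$ is positive and integrable, and hence not constant. We can therefore fix $c_1,\dots,c_K$ with $G(c_k)>1-\mu$ for all $k$ and $g'(c_1)\ne g'(c_2)$. For $c'$ near $c$, apply Lemma \ref{Lem:inter} with $z_k=k$ and $e_k=g'(c_k)+g'(c_k')$, and consider the equations
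\begin{equation}
\label{Eq:IFT}
g(c_k')-g(c_k)+\log(w_k'/w_k)=0,\qquad k=1,\dots,K.
\end{equation}
At $\rho=0$ the last term vanishes for every $c'$. So $c'=c$ is a solution there, and the Jacobian in $c'$ is diagonal with entries $g'(c_k)>0$. The implicit function theorem gives a solution $c'=c+O(\rho)$ for small $\rho$.

Set $S=D^{2/(2K-1)}$ and $\rho=D/S$, which tends to zero with $D$. Take $w,w',b,b'$ from Lemma \ref{Lem:inter}, and put $d=D$ and $d'=-D$. Then
\begin{equation}
\label{Eq:logratio}
\log\frac{r_k(u)}{r_k'(u)}=\log\frac{w_k}{w_k'}-De_ku+g(c_k+Du)-g(c_k'-Du).
\end{equation}
This function vanishes at $u=0$ by \eqref{Eq:IFT}, and so does its derivative, by the choice of $e_k$. Its second derivative is
\[
D^2\{g''(c_k+Du)-g''(c_k'-Du)\}=O\{D^2(\rho+D)\}=O(D^3/S).
\]
Now $D^3/S=DS^{2K-2}=D^{q}$ with $q=(6K-5)/(2K-1)$. Together with \eqref{Eq:total}, this verifies the closeness condition of Lemma \ref{Lem:two}. For small $D$, every observation probability in both models exceeds $1-\mu$. Finally,
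\[
(b_1'-b_2')-(b_1-b_2)=D(e_1-e_2)=2D\{g'(c_1)-g'(c_2)+O(\rho)\}.
\]
Lemma \ref{Lem:two} gives the result.\qed

\subsection{Proof of the lower bounds in Theorem \ref{Thm:logit}}
Here $G=\expit$, so $g'=1-G$ and $g''=-G(1-G)$.

\medskip\noindent\emph{The bound $R_n^\Delta(\mu)\gtrsim n^{-1/6}$ for every $\mu$.}
First let $K=2$. Fix distinct $a,a'\in(0,1)$, so close to one that $a(1-a')+a'(1-a)<\mu$. Put $s=\{a(1-a)\}^{1/2}$, $s'=\{a'(1-a')\}^{1/2}$ and
\begin{equation}
\label{Eq:nu}
\nu=\frac{s'(1-a)-s(1-a')}{s'(1-a)+s(1-a')}=\frac{sa'-s'a}{sa'+s'a}.
\end{equation}
The two expressions agree because $s'(1-a)/\{s(1-a')\}$ and $sa'/(s'a)$ both equal the square root of $a'(1-a)/\{a(1-a')\}$. This also shows that $\nu\ne0$. Writing $\pi_k=G(c_k)$, define the two models by
\begin{align*}
w&=(a,1-a),&\pi&=(a',1-a'),&d&=Ds,&b&=D\nu s'\,(1-a,-a),\\
w'&=(a',1-a'),&\pi'&=(a,1-a),&d'&=Ds',&b'&=-D\nu s\,(1-a',-a').
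\end{align*}
Both all-cause hazards equal $1+(D\nu ss'u)^2/2+O(D^3)$. Also,
\[
\log r_k(u)=\log(w_k\pi_k)+\{b_k+d(1-\pi_k)\}u-\tfrac12d^2\pi_k(1-\pi_k)u^2+O(D^3).
\]
The constant terms are the same in the two models, and so are the quadratic terms, which equal $-(Dss'u)^2/2$. The linear terms agree for $k=1$ by the first expression in \eqref{Eq:nu}, and for $k=2$ by the second. Both missing fractions tend to $a(1-a')+a'(1-a)$ as $D\to0$. Since $b_1-b_2=D\nu s'$ and $b_1'-b_2'=-D\nu s$, Lemma \ref{Lem:two} applies with $q=3$.

For $K>2$, split the second subtype in both models into $K-1$ subtypes with equal weights and unchanged coefficients. As $R_n\ge R_n^\Delta/2$, we also obtain the bound on $R_n(\mu)$ when $\mu<1/2$ or $K=2$.

\medskip\noindent\emph{The case $\mu>1/2$.}
Apply Lemma \ref{Lem:inter} with $z_k=k$, $e_k=1$, a small fixed $\rho$, and $S=D/\rho$. Put
\begin{equation}
\label{Eq:mirror}
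d=D,\qquad d'=-D,\qquad c_k=-c_k'=\log(w_k'/w_k).
\end{equation}
By \eqref{Eq:reflect},
\[
r_k(u)=w_ke^{c_k}e^{(b_k+D)u}G(-c_k-Du)=r_k'(u).
\]
By \eqref{Eq:total}, $r_+-r_+'=O(D^{2K-1})$. All observation probabilities are $1/2+O(\rho+D)$, so both missing fractions are below $\mu$ if $\rho$ and $D$ are small. Since $b_1'-b_1=D$, Lemma \ref{Lem:two} applies with $q=2K-1$.

\medskip\noindent\emph{The case $\mu=1/2$ and $K\ge3$.}
We reflect every subtype except the second, which we use to bring the missing fraction below one half. Set $S=D^{2/K}$ and $\rho=D/S$. Then $\rho\to0$ and
\[
DS^{2K-2}=\rho^2D^3=D^{5-4/K}.
\]
Let $A\ge1$ be a constant to be chosen, and take $D$ so small that $A\rho^2\le1$. The implied constants below do not depend on $A$. Put
\[
c_2=c_2'=A\rho^2,\qquad e_2=2g'(c_2)\in[1/2,1],
\]
and let $z_k=k$ and $e_k=1$ for $k\ne2$.

The function $z\mapsto\sum_{j\ne2}(z-j)^{-1}$ runs from $+\infty$ to $-\infty$ on $(1,3)$. Fix a compact subinterval at whose ends it has opposite signs. By \eqref{Eq:ratio} and the intermediate value theorem, for small $\rho$ there is a $z_2$ in this subinterval for which $w_2=w_2'$. With this $z_2$, take $w,w',b,b'$ from Lemma \ref{Lem:inter}, and use \eqref{Eq:mirror} for $d$, $d'$ and all $k\ne2$.

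As before, $r_k=r_k'$ for $k\notin\{0,2\}$. For $k=2$, the function \eqref{Eq:logratio} and its derivative vanish at $u=0$. Its second derivative is $D^2\{g''(c_2+Du)-g''(c_2-Du)\}$. The smooth function $(c,y)\mapsto g''(c+y)-g''(c-y)$ vanishes when $y=0$. It also vanishes when $c=0$, because $g''$ is even. It is therefore $O(|cy|)$ on bounded sets. With \eqref{Eq:total}, we conclude that all the hazards $r_m$ and $r_m'$ differ by $O(A\rho^2D^3)$.

It remains to bound the missing fractions. Fix $u$, and apply \eqref{Eq:half} to the subtype probabilities $w_k(u)=w_ke^{b_ku}/r_+(u)$, the observation probabilities $\pi_k(u)=G(c_k+du)$, and their primed versions. The $w_k(u)$ and $w_k'(u)$ are bounded away from zero and differ by $O(\rho)$. Also, $\pi_k(u)+\pi_k'(u)=1$ for $k\ne2$, while
\[
\pi_2(u)+\pi_2'(u)-1=G(Du+c_2)-G(Du-c_2)\gtrsim A\rho^2.
\]
Finally, $w_k(u)\pi_k(u)=r_k(u)/r_+(u)$ differs from its primed version by $O(A\rho^2D^3)$. Hence, for some $\kappa>0$ not depending on $A$,
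\[
\sum_kw_k(u)\pi_k(u)\ge\tfrac12-O(\rho^2)+\kappa A\rho^2-O(A\rho^2D^3).
\]
If $A$ is a large constant and $D$ is small, this exceeds $1/2$ for every $u$. The same argument applies with the two models exchanged. Since $b_1'-b_1=D$, Lemma \ref{Lem:two} applies with $q=5-4/K$.\qed

\section{Proof of Proposition \ref{Prop:fit}}
We need a comparison of norms that is uniform over an analytic family. Inequalities of this type are well known; see, for example, \cite{roytwarf1997}. We derive the version we need from the curve selection lemma for semianalytic sets \citep{lojasiewicz1965}. That lemma concerns a set $\mathcal E$ defined in an open subset of Euclidean space by finitely many strict or weak analytic inequalities. It states that if a point of the open subset lies in the closure of $\mathcal E$, then some analytic curve passes through that point at $s=0$ and lies in $\mathcal E$ for all small $s>0$.

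\begin{lemma}
\label{Lem:analytic}
Let $\Xi$ and $\mathcal Y$ be compact boxes with nonempty interiors, and let $F(\vartheta,y)$ be real analytic near $\Xi\times\mathcal Y$. For each multi-index $j$ there is a constant $A_j$ such that
\[
|\partial_y^jF(\vartheta,y)|^2\le A_j\int_{\mathcal Y}F(\vartheta,\tilde y)^2\,d\tilde y\qquad\text{on }\Xi\times\mathcal Y.
\]
\end{lemma}

\begin{proof}
The integral, which we call $N(\vartheta)$, is analytic near $\Xi$. Suppose that no such constant exists. By compactness, the closure of
\[
\mathcal E=\{(\vartheta,y,\kappa)\in\Xi\times\mathcal Y\times(0,1]:N(\vartheta)<\kappa\,|\partial_y^jF(\vartheta,y)|^2\}
\]
then contains a point with $\kappa=0$. Let $(\vartheta(s),y(s),\kappa(s))$ be a curve through this point given by the curve selection lemma. Since $\mathcal Y$ is compact, for small $s$ there is an expansion $F(\vartheta(s),y)=\sum_{i\ge0}s^iF_i(y)$ that converges uniformly on $\mathcal Y$, together with its $y$-derivatives. Not every $F_i$ vanishes identically on $\mathcal Y$, because $\partial^j_yF\ne0$ on $\mathcal E$. Let $F_i$ be the first that does not. Then $N(\vartheta(s))\sim s^{2i}\int F_i^2$, whereas $|\partial_y^jF(\vartheta(s),y(s))|^2=O(s^{2i})$. As $\kappa(s)\to0$, this contradicts the definition of $\mathcal E$.
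\end{proof}

\noindent\emph{Step 1: comparison of norms.}
Let $\mathcal F$ be the uniformly bounded family of all $f=(f_0,\dots,f_K)$ of the form \eqref{Eq:f}, and put
\[
J(f)=\sum_{m,l=0}^K\int_0^\tau\!\int_{\mathcal X}\!\int_{\mathcal X}\{f_m(t,\bx)-f_l(t,\tilde\bx)\}^2\,d\bx\,d\tilde\bx\,dt .
\]
Let $H$ be the direct sum, over the marks and over the intervals $I$ on which $\bh$ is analytic, of the $L^2$ Sobolev spaces of order $p+1$ on $I\times\mathcal X$. By the Sobolev embedding theorem, the evaluations $f\mapsto f_m(t,\bx)$ are uniformly bounded linear functionals on this separable Hilbert space.

On each interval, apply Lemma \ref{Lem:analytic} to $f_m(t,\bx)-f_1(t,\tilde\bx)$, with $\vartheta=(\btheta,\btheta')$ and $y=(t,\bx,\tilde\bx)$. Evaluate at $\tilde\bx=0$, where $f_1(t,0)=0$ for all $t$. This bounds each derivative of $f_m$ by a multiple of $J(f)^{1/2}$, and so
\begin{equation}
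\label{Eq:norms}
\|f\|_H^2+\eps(\btheta,\btheta')^2\lesssim J(f)\qquad\text{on }\mathcal F.
\end{equation}

\noindent\emph{Step 2: a bound on the likelihood ratio.}
Let $\btheta$ be the true value. Let $\mathbb E_tf$ and $\mathbb V_tf$ be the mean and variance of $f_m(t,\bX_j)$ when the pair $(j,m)$ is drawn with probability proportional to $\xi_j(t)r_m(t,\bX_j;\btheta)$. These are needed only when the risk set is nonempty. From \eqref{Eq:LY},
\[
\frac1n\log\frac{L^\star_Y(\btheta')}{L^\star_Y(\btheta)}=\frac1n\sum_{i:\,\delta_i=1}\{f_{M_i}(T_i,\bX_i)-\log\mathbb E_{T_i}e^f\}.
\]
On bounded sets, $e^y-1-y\gtrsim y^2$, and $\log(1+y)\gtrsim y$ for $y\ge0$. Therefore $\log\mathbb E_te^f-\mathbb E_tf\gtrsim\mathbb V_tf$. A variance is half the mean squared difference of two independent draws, and each pair $(j,m)$ has probability at least a constant times $\xi_j(\tau)/n$. For $n\ge3$ and some constant $\kappa>0$, we thus have
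\begin{equation}
\label{Eq:basic}
\frac1n\log\frac{L^\star_Y(\btheta')}{L^\star_Y(\btheta)}\le U_n(f)-\kappa W_n(f).
\end{equation}
Here
\[
U_n(f)=\frac1n\sum_{i:\,\delta_i=1}\{f_{M_i}(T_i,\bX_i)-\mathbb E_{T_i}f\},
\]
and $W_n(f)$ is the average, over triples of distinct indices $(i,j_1,j_2)$, of
\[
\delta_i\,\xi_{j_1}(\tau)\,\xi_{j_2}(\tau)\sum_{m,l=0}^K\{f_m(T_i,\bX_{j_1})-f_l(T_i,\bX_{j_2})\}^2 .
\]

\noindent\emph{Step 3: the linear term.}
Regard $U_n$ as a linear functional on $H$. For fixed $f\in H$, the quantity $nU_n(f)$ is a sum of integrals of the predictable processes $f_m(t,\bX_i)-\mathbb E_tf$ against counting processes with intensities $\xi_i\lambda_{01}r_m$. Its compensator is zero by the definition of $\mathbb E_t$. By the martingale isometry, and since a variance is at most the second moment,
\[
E\,U_n(f)^2\le\frac1{n^2}E\int_0^\tau\sum_{i,m}f_m(t,\bX_i)^2\,\xi_i(t)\lambda_{01}(t)r_m(t,\bX_i;\btheta)\,dt=\frac1nE\{\delta f_M(T,\bX)^2\}.
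\]
Sum this over an orthonormal basis of $H$. As the evaluation functionals are uniformly bounded, $E\|U_n\|^2\lesssim n^{-1}$.

\medskip\noindent\emph{Step 4: the quadratic term.}
Let $W(f)=EW_n(f)$. By (C1)--(C3), the subdensity of the observed event time is bounded below on $[0,\tau]$. So is the subdensity of $\bX$ on the event $\xi(\tau)=1$. With \eqref{Eq:norms}, this gives
\[
W(f)\gtrsim J(f)\gtrsim\|f\|_H^2\qquad\text{on }\mathcal F.
\]
Identify quadratic forms on $H$ with self-adjoint operators. Each term averaged in $W_n$ is a sum of $(K+1)^2$ bounded operators of rank at most one, so it has bounded Hilbert--Schmidt norm. Terms with no index in common are independent, and only a fraction $O(n^{-1})$ of the pairs of terms share an index. Hence $E\|W_n-W\|^2_{\mathrm{HS}}\lesssim n^{-1}$. By Markov's inequality, outside an event of probability $O(n^{-1})$ we have $W_n(f)\ge W(f)/2$ for all $f\in\mathcal F$ at once.

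\medskip\noindent\emph{Step 5: conclusion.}
Let $\hat f$ correspond to $\btheta'=\hat\btheta$. The left side of \eqref{Eq:basic} is then nonnegative, and this is the only property of $\hat\btheta$ that we use. Outside the exceptional event,
\[
J(\hat f)\lesssim U_n(\hat f)\le\|U_n\|\,\|\hat f\|_H\lesssim\|U_n\|\,J(\hat f)^{1/2},
\]
so $J(\hat f)\lesssim\|U_n\|^2$. On the exceptional event $J(\hat f)$ is bounded. Thus $EJ(\hat f)\lesssim n^{-1}$, and \eqref{Eq:norms} completes the proof.\qed

\section{Proof of Proposition \ref{Prop:stab}}

\subsection{Reduction to finitely many relations}
Fix the point $(t,\bx)$ in the statement, and fix one coordinate of $\bx$. Let $\partial$ denote differentiation in that coordinate, and let $b_k$ and $d$ be the corresponding entries of $\bbeta_k$ and $\bgamma_x$. At $(t,\bx)$, put
\[
w_k=\alpha_k(t;\betaa)e^{\bbeta_k^T\bx}/r_+,\qquad c_k=\bgamma_k^T\bh(t)+\bgamma_x^T\bx,\qquad\pi_k=G(c_k).
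\]
These quantities are bounded, $w$ is a probability vector with entries bounded away from zero, and $\sum_kw_k\pi_k\ge1-\mu$.

Consider $\tilde r_k/\tilde r_+$, the first three derivatives of $\log\tilde r_k$, and $\partial^i\tilde r_+/\tilde r_+$ for $i\le2K-1$, where $\tilde r_+=\sum_{m=0}^K\tilde r_m$. Each is a smooth function of the bounded vector $(\partial^i\log\tilde r_m)_{0\le m\le K,\,0\le i\le2K-1}$. Each therefore changes by $O(\eps)$ when $\btheta$ is replaced by $\btheta'$. That is,
\begin{align}
w_k\pi_k&=w_k'\pi_k'+O(\eps),\label{Eq:d0}\\
b_k+d\,g'(c_k)&=b_k'+d'g'(c_k')+O(\eps),\label{Eq:d1}\\
d^{\,i}g^{(i)}(c_k)&=(d')^ig^{(i)}(c_k')+O(\eps),&&i=2,3,\label{Eq:d23}\\
\textstyle\sum_kw_kb_k^i&=\textstyle\sum_kw_k'(b_k')^i+O(\eps),&&i=1,\dots,2K-1.\label{Eq:mom}
\end{align}
Put $D=\max(|d|,|d'|)$ and $\omega=\max_k|w_k-w_k'|$. Both $D$ and $\eps$ are bounded. By \eqref{Eq:d1},
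\begin{equation}
\label{Eq:crude}
|b_k-b_k'|\lesssim D+\eps .
\end{equation}
The coordinate was arbitrary, so it is enough to bound the differences $b_k-b_k'$. The next lemma handles the situation in which they all have the same sign. Its interpolation step follows the approach of \cite{wu2020}.

\begin{lemma}
\label{Lem:shift}
Suppose that $D>0$, that the differences $b_k'-b_k$ all have the same sign, and that $|b_k'-b_k|\ge\kappa D$ for all $k$, where $\kappa>0$ is a constant. Then $D^{2K-1}\lesssim\eps$. Moreover, if $S=D^a$ for a fixed $a\in(0,1]$, then
\begin{equation}
\label{Eq:shift}
D\lesssim\omega S+\eps S^{2-2K}.
\end{equation}
\end{lemma}

\begin{proof}
Let $\varphi$ be smooth. Consider the polynomial of degree at most $2K-1$ that interpolates $\varphi$ at the $2K$ bounded points $b_k,b_k'$, counted with multiplicity. In Newton's form, its coefficient of order $i$ is a divided difference, of absolute value at most $\|\varphi^{(i)}\|_\infty/i!$. Apply \eqref{Eq:mom} to this polynomial. The term of order zero cancels, so
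\begin{equation}
\label{Eq:interp}
\Big|\sum_kw_k'\varphi(b_k')-\sum_kw_k\varphi(b_k)\Big|\lesssim\eps\max_{1\le i\le2K-1}\|\varphi^{(i)}\|_\infty .
\end{equation}
By symmetry, assume that $b_k'>b_k$ for all $k$ and that $b_1=\min_kb_k$.

First take $\varphi(z)=\chi\{(z-b_1)/(\kappa D)\}$, where $\chi\ge0$ is smooth, supported in $(-1,1)$, and has $\chi(0)=1$. Then $\varphi(b_k')=0$ for all $k$, and \eqref{Eq:interp} gives $w_1\lesssim\eps D^{1-2K}$. This proves the first claim.

Next take $\varphi(z)=S\arctan\{(z-b_1)/S\}$. The right side of \eqref{Eq:interp} is $O(\eps S^{2-2K})$. The expression on the left is
\[
\sum_kw_k'\{\varphi(b_k')-\varphi(b_k)\}+\sum_k(w_k'-w_k)\varphi(b_k).
\]
The second sum is $O(\omega S)$. The terms of the first sum are positive. The term with $k=1$ is at least $w_1'S\arctan(\kappa D/S)\gtrsim D$, because $D/S$ is bounded. This proves \eqref{Eq:shift}.
\end{proof}

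\subsection{Proof of part (a)}
Here $q=3-2/(2K-1)>2$. Let $A$ be a large constant. If $D^2\le A\eps$, the claim follows from \eqref{Eq:crude}. Otherwise $\zeta=\eps/D^2<1/A$ is small, and $\eps\lesssim\zeta D\lesssim\zeta$.

The larger of $d^2|g''(c_k)|$ and $(d')^2|g''(c_k')|$ is at least a constant times $D^2$. By \eqref{Eq:d23}, their ratio is $1+O(\zeta)$. In particular $d$ and $d'$ are nonzero. With $\psi=\log|g''|$ and $L=\log\{(d')^2/d^2\}$,
\begin{equation}
\label{Eq:psi}
\psi(c_k)-\psi(c_k')=L+O(\zeta)\qquad\text{for all }k.
\end{equation}
Since $w$ and $w'$ both sum to one, there are indices $k$ and $l$ with $w_k\ge w_k'$ and $w_l\le w_l'$. By \eqref{Eq:d0} and $G'>0$, we have $c_k-c_k'\le O(\eps)$ and $c_l-c_l'\ge-O(\eps)$. The derivative of $\psi$ is $g'''/g''$. It has constant sign, and its absolute value is bounded above and away from zero on bounded sets. Using \eqref{Eq:psi} at $k$ and $l$ therefore gives $L=O(\zeta)$. Using it again at every index, and then \eqref{Eq:d0}, gives
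\[
\max_k|c_k-c_k'|\lesssim\zeta,\qquad\omega\lesssim\zeta,\qquad\big||d|-|d'|\big|\lesssim\zeta D.
\]

If $d$ and $d'$ have the same sign, \eqref{Eq:d1} gives $|b_k-b_k'|\lesssim\zeta D=\eps/D\lesssim\eps^{1/2}$, which suffices. If their signs are opposite, then
\[
b_k'-b_k=d\,g'(c_k)-d'g'(c_k')+O(\zeta D)
\]
has the sign of $d$ and absolute value at least a constant times $D$, provided $A$ is large. Apply \eqref{Eq:shift} with $S=D^{2/(2K-1)}$, for which $S^{2-2K}=S/D^2$. It gives $D\lesssim\eps S/D^2$, that is, $D^q\lesssim\eps$. Now use \eqref{Eq:crude}.\qed

\subsection{Proof of part (b)}
All three values of $q$ are at least 3. Let $A$ be a large constant. If $D^3\le A\eps$, all the claims follow from \eqref{Eq:crude}. Otherwise $\zeta=\eps/D^3<1/A$ is small, and $\zeta D=\eps/D^2\lesssim\eps^{1/3}$.

Put $V_k=d^2\pi_k(1-\pi_k)$ and $Z_k=d(1-2\pi_k)$. For the logistic link,
\[
d\,g'(c_k)=\frac{d+Z_k}2,\qquad d^2g''(c_k)=-V_k,\qquad d^3g'''(c_k)=-V_kZ_k,\qquad d^2=Z_k^2+4V_k .
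\]
By \eqref{Eq:d23}, $V_k-V_k'$ and $V_kZ_k-V_k'Z_k'$ are $O(\eps)$. Since $\max(V_k,V_k')\gtrsim D^2$, it follows that
\begin{equation}
\label{Eq:Z}
|Z_k-Z_k'|\lesssim\zeta D,\qquad\text{and hence}\qquad|d^2-(d')^2|\lesssim\zeta D^2,\qquad\big||d|-|d'|\big|\lesssim\zeta D .
\end{equation}
Relation \eqref{Eq:d1} becomes
\begin{equation}
\label{Eq:common}
b_k'-b_k=(d-d')/2+O(\zeta D).
\end{equation}
The leading term does not depend on $k$, which proves the claim about differences between subtypes. If $dd'\ge0$, then $|b_k'-b_k|\lesssim\zeta D\lesssim\eps^{1/3}$ and the proof is finished.

Suppose that $dd'<0$, so that $d'=-d+O(\zeta D)$. By \eqref{Eq:crude}, it suffices to show that $D^q\lesssim\eps$. From \eqref{Eq:common}, $b_k'-b_k=d+O(\zeta D)$, so Lemma \ref{Lem:shift} applies if $A$ is large. It gives $D^{2K-1}\lesssim\eps$, which settles the case $\mu>1/2$.

Next, $Z_k-Z_k'=2d(1-\pi_k-\pi_k')+O(\zeta D)$, so \eqref{Eq:Z} implies $\pi_k+\pi_k'-1=O(\zeta)$. Substituting this and \eqref{Eq:d0} into \eqref{Eq:half} yields
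\begin{equation}
\label{Eq:threshold}
1-\mu\le\sum_kw_k\pi_k\le\frac12-\frac{\omega^2}8+O(\zeta).
\end{equation}
If $\mu<1/2$, this forces $\zeta\gtrsim1$, that is, $D^3\lesssim\eps$.

If $\mu=1/2$, then \eqref{Eq:threshold} gives $\omega\lesssim\zeta^{1/2}$. Apply \eqref{Eq:shift} with $S=D^{2/K}$, for which $S^{2-2K}=S^2/D^4$, and divide by $D$. The result is $1\lesssim y^{1/2}+y$, where $y=\eps S^2/D^5$. Hence $y\gtrsim1$, that is, $D^{5-4/K}\lesssim\eps$.\qed

\subsection{Proof of part (c)}
If $d=d'=0$, the claim is \eqref{Eq:d1}. Under MAR the $c_k$ have a common value $c$, and
\[
d\,g'(c)=\partial\log\Big(\sum_{k=1}^K\tilde r_k/\tilde r_+\Big).
\]
If both models are MAR, this quantity differs between them by $O(\eps)$. The claim again follows from \eqref{Eq:d1}.\qed

\end{document}
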